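# A Short Proof that Quantified Public Announcement Logics with Common Knowledge are $\Sigma^1_1$-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galimullin and Kuijer showed, using three agents, that satisfiability on $S5$-models is $\Sigma^1_1$-hard for the extensions of arbitrary public announcement logic, group announcement logic and coalition announcement logic with common knowledge. We give a simpler proof, which treats the three logics at once and works for every finite set of at least two agents. The formula in the reduction contains a single quantifier over announcements. The only external result used in the reduction is Harel's theorem on recurring tilings.

## 1 Introduction

**Quantifying over Announcements.** In *public announcement logic* [12], the formula $[\psi]\varphi$ says that $\varphi$ holds once the states refuting $\psi$ have been discarded. Three well-studied extensions quantify over $\psi$. *Arbitrary public announcement logic* (APAL) [5] considers all quantifier-free announcements. *Group announcement logic* (GAL) [1] considers those in which each member of a group states something she knows. *Coalition announcement logic* (CAL) [2] also lets the remaining agents make a simultaneous reply. Adding common knowledge gives the logics APALC, GALC and CALC [4, 7], jointly called QPALCs.

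**Earlier Hardness Results.** French and van Ditmarsch [6] proved APAL undecidable by a tiling argument in which quantified announcements force states to satisfy the same formulas. Ågotnes, van Ditmarsch and French [3] obtained undecidability of APAL, GAL and CAL with two agents. Miller and Moss [11] proved $\Sigma^1_1$-completeness for logics of iterated announcements. The work closest to ours is that of Galimullin and Kuijer [7], who reduced the recurring tiling problem to the satisfiability problem of QPALCs and so ruled out finitary axiomatisations. Their grid is described by fifteen conditions. Five of these contain quantifiers, and ensure that successors are unique, that horizontal and vertical moves commute, and that the remaining moves change nothing.

**Overview of the proof.** We reprove the theorem of [7] using four conditions, one of them quantified. The main change is in the model: the equivalence classes of one agent are the points of the grid, and those of a second agent are its unit squares. Points are marked with their coordinates modulo 3, and the quantifier is used only to show that *two neighbours of a point that have the same mark are indistinguishable*. Commutativity then needs no condition of its own, because the four corners of a square are all neighbours of each other. Recurrence is tested inside a single column, without quantifiers, and the borders of the grid need not be described. The quantifier is instantiated only with announcements that the first agent can make, so one argument covers all three logics.

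Several ingredients are borrowed. From [7] we take the choice of the recurring tiling problem, the test for uniqueness by announcing an implication, and the idea of detecting recurrence by deleting the designated tile. Periodic marks and the use of the grand coalition for CAL appear in [3]. Closing the squares of a periodically marked grid by transitivity is a familiar device in two-variable logic; see, for example, [10].

**Outline of the paper.** Section 2 defines the logics. Section 3 contains the reduction, and Section 4 compares it with the original one.

## 2 Quantified Announcements and Common Knowledge

Fix a countably infinite set $P$ of propositional variables and a finite set $A$ of agents containing two distinct agents $a$ and $b$.

**Definition 2.1.** The language $\mathsf{PALC}$ is given by
$$\varphi ::= p \mid \neg\varphi \mid (\varphi\land\varphi) \mid \square_i\varphi \mid \blacksquare_G\varphi \mid [\varphi]\varphi,$$
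where $p\in P$, $i\in A$ and $G\subseteq A$. Omitting the last two clauses gives $\mathsf{EL}$. Adding the clause $[!]\varphi$, $[G]\varphi$ or $[\!\langle G\rangle\!]\varphi$ gives $\mathsf{APALC}$, $\mathsf{GALC}$ or $\mathsf{CALC}$, respectively. The duals of $\square_i$, $\blacksquare_G$ and $[\psi]$ are written $\lozenge_i$, $\blacklozenge_G$ and $\langle\psi\rangle$. The set $\mathsf{PALC}^G$ consists of the formulas $\bigwedge_{i\in G}\square_i\psi_i$ with all $\psi_i\in\mathsf{PALC}$. An empty conjunction is $\top$ and an empty disjunction is $\bot$.

**Definition 2.2.** A *model* $M=(S,\sim,V)$ consists of a non-empty set $S$ of states, an equivalence relation $\sim_i$ on $S$ for each $i\in A$, and a valuation $V:P\to 2^S$. The classes of $\sim_i$ are called *$i$-classes*, and $\sim_G$ is the reflexive transitive closure of $\bigcup_{i\in G}\sim_i$. A *submodel* is the restriction of $M$ to a non-empty subset of $S$.

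**Definition 2.3.** Variables and Boolean connectives are interpreted as usual. Writing $M^\psi$ for the restriction of $M$ to the states satisfying $\psi$, we put
$$
\begin{array}{lcl}
M_s\models\square_i\varphi &\text{iff}& M_t\models\varphi \text{ whenever } s\sim_i t,\\
M_s\models\blacksquare_G\varphi &\text{iff}& M_t\models\varphi \text{ whenever } s\sim_G t,\\
M_s\models[\psi]\varphi &\text{iff}& M_s\models\psi \text{ implies } M^\psi_s\models\varphi,\\
M_s\models[!]\varphi &\text{iff}& M_s\models[\psi]\varphi \text{ for all } \psi\in\mathsf{PALC},\\
M_s\models[G]\varphi &\text{iff}& M_s\models[\psi]\varphi \text{ for all } \psi\in\mathsf{PALC}^G,\\
M_s\models[\!\langle G\rangle\!]\varphi &\text{iff}& \text{for each } \psi\in\mathsf{PALC}^G \text{ true at } s \text{ there is}\\
&&\chi\in\mathsf{PALC}^{A\setminus G} \text{ with } M_s\models\langle\psi\land\chi\rangle\varphi.
\end{array}
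$$

From now on, $[\ast]$ stands for $[!]$ in APALC, for $[A]$ in GALC, and for $[\!\langle A\rangle\!]$ in CALC. The last two are equivalent, since the empty group can announce only $\top$. We need two properties of $[\ast]$.

- **(Q1)** If $\varphi$ holds at $s$ in every submodel of $M$ containing $s$, then $M_s\models[\ast]\varphi$.
- **(Q2)** If $M_s\models[\ast]\varphi$ and $\psi\in\mathsf{EL}$, then $M_s\models[\square_a\psi]\varphi$.

Both follow directly from the semantics. To obtain (Q2) for $[A]$, let each agent $i\neq a$ announce $\square_i\top$.

**Remark 1.** These properties also hold if the quantifiers range over $\mathsf{EL}$, or over any language between $\mathsf{EL}$ and $\mathsf{PALC}$. The proof therefore covers those variants too.

## 3 Satisfiability of QPALCs is $\Sigma^1_1$-hard with Two Agents

**Definition 3.1.** A *tile* $\tau$ assigns a colour to each of $\mathsf{north}$, $\mathsf{south}$, $\mathsf{east}$ and $\mathsf{west}$. A *tiling* by a finite set $\mathrm T$ of tiles is a function $f:\mathbb N^2\to\mathrm T$ such that, for all $i,j\in\mathbb N=\{0,1,\dots\}$,
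$$f(i,j)(\mathsf{east})=f(i+1,j)(\mathsf{west})\quad\text{and}\quad f(i,j)(\mathsf{north})=f(i,j+1)(\mathsf{south}).$$

**Definition 3.2.** The *recurring tiling problem* asks, given $\mathrm T$ and $\tau^\ast\in\mathrm T$, whether some tiling $f$ by $\mathrm T$ has $f(0,j)=\tau^\ast$ for infinitely many $j$.

Harel proved that this problem is $\Sigma^1_1$-complete [8, 9]. Fix an instance $(\mathrm T,\tau^\ast)$.

### 3.1 Encoding the Grid

Call two states $x,y$ of a model *neighbours* if $x\sim_a x'\sim_b y'\sim_a y$ for some $x',y'$. This relation is reflexive and symmetric, and its transitive closure is $\sim_{\{a,b\}}$. The corresponding modalities are
$$\square\varphi:=\square_a\square_b\square_a\varphi\qquad\text{and}\qquad\blacksquare\varphi:=\blacksquare_{\{a,b\}}\varphi,$$
with duals $\lozenge$ and $\blacklozenge$. States in the same $a$-class have the same neighbours. The definition also gives the following.

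- **(N)** Neighbours in a submodel of $M$ are neighbours in $M$. Neighbours in $M$ remain neighbours in any submodel that contains their entire $a$-classes.

Let $K=\mathbb Z_3\times\mathbb Z_3$ be the set of *marks*, and let $\mathbf e=(1,0)$ and $\mathbf n=(0,1)$. We use distinct variables $q_k$ for $k\in K$ and $p_\tau$ for $\tau\in\mathrm T$. Below, $k,l$ range over marks and $\tau,\sigma$ over tiles.

The first condition gives each $a$-class exactly one mark and one tile:
$$\mathit{label}:=\bigvee_{k,\tau}\square_a\Big(q_k\land p_\tau\land\bigwedge_{l\ne k}\neg q_l\land\bigwedge_{\sigma\ne\tau}\neg p_\sigma\Big).$$
The second makes each $a$-class the lower left corner of a square:
$$\mathit{square}:=\bigwedge_k\Big(q_k\to\lozenge_a\big(\lozenge_b q_{k+\mathbf e}\land\lozenge_b q_{k+\mathbf n}\land\lozenge_b q_{k+\mathbf e+\mathbf n}\big)\Big).$$
The third forbids clashes of colours:
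$$\mathit{match}:=\bigwedge_k\Big(\bigwedge_{\tau(\mathsf{east})\ne\sigma(\mathsf{west})}\neg\big(q_k\land p_\tau\land\lozenge(q_{k+\mathbf e}\land p_\sigma)\big)\ \land\bigwedge_{\tau(\mathsf{north})\ne\sigma(\mathsf{south})}\neg\big(q_k\land p_\tau\land\lozenge(q_{k+\mathbf n}\land p_\sigma)\big)\Big).$$
The fourth says that neighbours with the same mark carry the same tile and see the same marks. With $\Delta=\{p_\tau\mid\tau\in\mathrm T\}\cup\{\lozenge q_l\mid l\in K\}$, it reads
$$\mathit{unique}:=\bigwedge_k\bigwedge_{\delta\in\Delta}\big(\lozenge(q_k\land\delta)\to\square(q_k\to\delta)\big).$$
Only this last condition is required to persist under announcements:
$$\Psi_{\mathrm T}:=\blacksquare\big(\mathit{label}\land\mathit{square}\land\mathit{match}\land[\ast]\mathit{unique}\big).$$

**Lemma 1.** If there is a tiling $f$ by $\mathrm T$, then $\Psi_{\mathrm T}$ is satisfiable.

*Proof.* We define a model $M(f)$, shown in Figure 1. Its states are the pairs $(v,Q)$, where $Q$ is a unit square of the grid $\mathbb N^2$ and $v$ is a corner of $Q$. Such a state *lies over* $v$. Agent $a$ relates states with the same $v$, agent $b$ relates states with the same $Q$, and any other agent has the identity relation. The variables true at $(v,Q)$ are $q_{v\bmod 3}$ and $p_{f(v)}$.

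```
   o | o     o | o
   --+---------+--
   o | o     o | o
     |         |
   o | o     o | o
   --+---------+--
   o | o     o | o
```

*Figure 1: Part of $M(f)$. The states around a crossing form an $a$-class, and the states inside a square form a $b$-class.*

States over $v$ and $v'$ are neighbours exactly when $v'-v\in\{-1,0,1\}^2$. These nine vectors are distinct modulo 3, so the mark of a neighbour of a given state determines the point over which that neighbour lies. Since $f$ is a tiling, $\mathit{match}$ holds everywhere. So do $\mathit{label}$ and $\mathit{square}$, the latter being witnessed by the square with lower left corner $v$.

In any submodel, two neighbours of a state that have the same mark still lie over the same point. They thus carry the same tile and belong to the same $a$-class, so they agree on all formulas in $\Delta$. By (Q1), $[\ast]\mathit{unique}$ holds everywhere in $M(f)$, and hence so does $\Psi_{\mathrm T}$. ∎

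For the converse, suppose that $M_s\models\Psi_{\mathrm T}$, and let $W=\{x\mid s\sim_{\{a,b\}}x\}$. Each $x\in W$ has exactly one tile and exactly one mark $\mu(x)$. Truth refers to $M$ unless another model is named.

Let $L\subseteq\mathsf{EL}$ consist of the formulas built from the variables $q_k$ and $p_\tau$ using Boolean connectives and $\lozenge$. Every $\psi\in L$ has a constant truth value on each $a$-class in $W$: for variables this is due to $\mathit{label}$, and for formulas $\lozenge\theta$ it is automatic. So announcing $\psi$ or $\square_a\psi$ retains, within $W$, exactly the states satisfying $\psi$. By (N), it leaves the neighbour relation between them unchanged.

The next lemma is the only place where we instantiate the quantifier.

**Lemma 2.** For all $\chi\in L$ and $x\in W$, any two neighbours of $x$ with the same mark agree on $\chi$.

*Proof.* We use induction on $\chi$, for all $x$ simultaneously. The cases of $q_k$ and of the Boolean connectives are immediate. For $p_\tau$, note that $x$ satisfies $\mathit{unique}$, by (Q2) with $\psi=\top$.

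Let $\chi=\lozenge\theta$, and let $y,z$ be neighbours of $x$ with mark $k$. Suppose that $y$ has a neighbour $w$ satisfying $\theta$. By symmetry, it suffices to find such a neighbour of $z$. Put
$$l:=\mu(w)\qquad\text{and}\qquad\psi:=q_l\to\theta.$$
By the induction hypothesis at $y$, every neighbour of $y$ with mark $l$ satisfies $\theta$. So all neighbours of $y$ satisfy $\psi$, and these include $x$, $y$ and $w$. By the induction hypothesis at $x$, the states $y$ and $z$ agree on $\theta$. They have the same mark, so $z$ satisfies $\psi$ too.

All four states therefore belong to $M':=M^{\square_a\psi}$, with their neighbour relations intact. The states $y$ and $w$ witness $M'_x\models\lozenge(q_k\land\lozenge q_l)$, and (Q2) gives $M'_x\models\mathit{unique}$. Hence $M'_z\models\lozenge q_l$. So $z$ has a neighbour with mark $l$ that survived the announcement. That neighbour satisfies $\psi$, and thus $\theta$, in $M$. ∎

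The *type* of $x\in W$ is the set $\bar x=\{\chi\in L\mid M_x\models\chi\}$. If $y$ is a neighbour of $x$ with mark $l$, then Lemma 2 gives
$$\bar y=\{\chi\in L\mid\lozenge(q_l\land\chi)\in\bar x\},$$
so $\bar y$ depends only on $\bar x$ and $l$. Each $x\in W$ is its own neighbour and, by $\mathit{square}$, has neighbours with marks $\mu(x)+\mathbf e$ and $\mu(x)+\mathbf n$. Consequently there are total functions $r$ (right) and $u$ (up) on the set of types such that, for all neighbours $x,y\in W$,
$$
\bar y=\begin{cases}
\bar x&\text{if }\mu(y)=\mu(x),\\
r(\bar x)&\text{if }\mu(y)=\mu(x)+\mathbf e,\\
u(\bar x)&\text{if }\mu(y)=\mu(x)+\mathbf n.
\end{cases}\tag{1}
$$

**Lemma 3.** Let $f(i,j)$ be the tile whose variable belongs to $r^iu^j(\bar s)$. Then $f$ is a tiling by $\mathrm T$.

*Proof.* Let $x\in W$ have mark $k$. By $\mathit{square}$, some $b$-class meeting the $a$-class of $x$ contains states $y,z,w$ with marks $k+\mathbf e$, $k+\mathbf n$ and $k+\mathbf e+\mathbf n$, respectively. The states $x,y,z,w$ are pairwise neighbours, so (1) yields
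$$u(r(\bar x))=u(\bar y)=\bar w=r(\bar z)=r(u(\bar x)).$$
Thus $r$ and $u$ commute. If $\bar x=r^iu^j(\bar s)$, it follows that $f(i,j)$, $f(i+1,j)$ and $f(i,j+1)$ are the tiles of $x$, $y$ and $z$. Their colours fit because $x$ satisfies $\mathit{match}$. ∎

### 3.2 Encoding Recurrence

A tile occurs infinitely often in a column exactly when deleting its occurrences cuts the column into pieces that all have a top. Accordingly, we write $p^\ast$ for $p_{\tau^\ast}$ and define
$$\mathit{col}:=q_{(0,0)}\lor q_{(0,1)}\lor q_{(0,2)},\qquad\mathit{top}:=\bigvee_k(q_k\land\neg\lozenge q_{k+\mathbf n}),$$
$$\Phi_{\mathrm T,\tau^\ast}:=\Psi_{\mathrm T}\land\langle\mathit{col}\rangle\,\blacksquare\,[\neg p^\ast]\,\blacklozenge\,\mathit{top}.$$
In $M(f)$, announcing $\mathit{col}$ keeps every third column, and so disconnects the first column from the others.

**Theorem 1.** In each of APALC, GALC and CALC, the formula $\Phi_{\mathrm T,\tau^\ast}$ is satisfiable if and only if some tiling $f$ by $\mathrm T$ has $f(0,j)=\tau^\ast$ for infinitely many $j$.

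*Proof.* Let $f$ be such a tiling, and let $s$ be the state of $M(f)$ over $(0,0)$. It satisfies $\mathit{col}$ and, by the proof of Lemma 1, $\Psi_{\mathrm T}$. Once $\mathit{col}$ is announced, any state $x$ reachable from $s$ lies over some point $(0,j)$. Suppose that $x$ satisfies $\neg p^\ast$, and take the least $m>j$ with $f(0,m)=\tau^\ast$. Announcing $\neg p^\ast$ retains all states over $(0,j),\dots,(0,m-1)$ and deletes those over $(0,m)$. By (N), the states over $(0,m-1)$ are then reachable from $x$ and satisfy $\mathit{top}$. So $M(f)_s\models\Phi_{\mathrm T,\tau^\ast}$.

Conversely, let $M_s\models\Phi_{\mathrm T,\tau^\ast}$, and let $f$ be the tiling from Lemma 3. Assume for a contradiction that there is an $m$ with $f(0,j)\ne\tau^\ast$ for all $j\ge m$. Let
$$M':=(M^{\mathit{col}})^{\neg p^\ast}=M^{\mathit{col}\land\neg p^\ast}.$$
The announced formulas belong to $L$, so surviving neighbours in $W$ remain neighbours in $M^{\mathit{col}}$ and in $M'$. Call $x\in W$ *quiet* if
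$$(\mathit{col}\land\neg p^\ast)\in u^j(\bar x)\quad\text{for all }j\ge0.$$

Starting at $s$, move $m$ times to a neighbour, adding $\mathbf n$ to the mark each time. Adding $\mathbf n$ preserves $\mathit{col}$, so this path lies in $M^{\mathit{col}}$. Its endpoint $t$ has type $u^m(\bar s)$ and is therefore quiet. The second conjunct of $\Phi_{\mathrm T,\tau^\ast}$ now gives $M'_t\models\blacklozenge\mathit{top}$.

Quietness passes from a state $x$ to each of its neighbours $y$ in $M'$. Indeed, both satisfy $\mathit{col}$, so $\mu(y)-\mu(x)\in\{0,\mathbf n,-\mathbf n\}$. By (1),
$$\bar y=\bar x,\qquad\bar y=u(\bar x),\qquad\text{or}\qquad u(\bar y)=\bar x.$$
Since $y$ itself satisfies $\mathit{col}\land\neg p^\ast$, it is quiet in all three cases.

Hence some quiet state $x$ satisfies $\mathit{top}$ in $M'$. But $x$ has a neighbour in $M$ with mark $\mu(x)+\mathbf n$. This neighbour has type $u(\bar x)$, so it survives in $M'$, which contradicts $\mathit{top}$. ∎

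The formula $\Phi_{\mathrm T,\tau^\ast}$ is computable from $(\mathrm T,\tau^\ast)$, so Harel's theorem gives the main result.

**Theorem 2.** For every finite set of at least two agents, the satisfiability problems of APALC, GALC and CALC on $S5$-models are $\Sigma^1_1$-hard.

The sets of valid formulas are therefore $\Pi^1_1$-hard, and in particular not arithmetical. By contrast, the theorems of a finitary proof system (one with finite, effectively checkable derivations) are recursively enumerable.

**Corollary 1.** With at least two agents, the set of validities of each QPALC is neither RE nor co-RE.

**Corollary 2.** With at least two agents, no QPALC has a sound and complete finitary axiomatisation.

## 4 Discussion

Table 1 compares the two reductions.

| | Galimullin and Kuijer [7] | This paper |
|---|---|---|
| Agents | 3 | 2 |
| Conditions in the grid formula | 15 | 4 |
| Conditions with quantifiers | 5 | 1 |
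| Commutativity | two quantified conditions | transitivity of $\sim_b$ |
| Recurrence conjunct | contains the negated grid formula | quantifier-free |
| Borders of the grid | described by a formula | not needed |

*Table 1: The two reductions from the recurring tiling problem.*

Part of the saving comes from never identifying an arbitrary model of $\Psi_{\mathrm T}$ with a grid. Two commuting functions on types suffice to read off a tiling. Paths that move up and down a column are handled by one invariant, quietness, so states never have to be given coordinates.

The number of agents cannot be lowered further. If $a$ is the only agent, then $\blacksquare_{\{a\}}\varphi$ is equivalent to $\square_a\varphi$ and $\blacksquare_\varnothing\varphi$ to $\varphi$. The logics then reduce to single-agent APAL, GAL and CAL, which are decidable [3].

Common knowledge serves two purposes in the proof: it spreads conditions through the model, and in $\blacklozenge\mathit{top}$ it asserts the existence of a finite path. The argument therefore does not settle the question, left open in [7], of whether APAL, GAL and CAL without common knowledge have finitary axiomatisations.
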